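\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theoremp}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem*{problem}{Problem}
\newtheorem{definition}{Definition}

\def\rr{\mathbb{R}}
\def\eps{\varepsilon}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\st}{st}

\title{A quantitative Wegner theorem for arbitrary witness sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a quantitative version of Wegner's collapsibility theorem for every translation-invariant family of compact convex witness sets in $\rr^d$. Suppose that a finite simplicial complex has convex sets as vertices, and that the sets of each face contain a common witness. Then some face with at most $2d-1$ vertices has the property that all the sets in its star contain a common witness shrunk by the factor $22d(d+1)$. The number $2d-1$ is optimal for the volume and for the diameter. We deduce matroid, colorful, fractional and $(p,q)$ theorems with Helly number $2d$ and a polynomial shrinking factor, for all such witness families at once. In particular, the rank $d(d+3)/2-1$ in the volumetric matroid Helly theorem of Sarkar, Xue and Sober\'on can be lowered to $2d-1$, with volume $d^{-(2+o(1))d}$. In contrast, we show that their bound $d(d+3)/2-1$ on the Leray number cannot be lowered, whatever fixed loss of volume is allowed.
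\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Much of what is known about the intersection patterns of convex sets follows from one theorem of Wegner: \textit{the nerve of a finite family of convex sets in $\rr^d$ is $d$-collapsible} \cite{Weg75}. It implies Helly's theorem, the colorful Helly theorem and its extension to matroids \cite{Bar82, KM05}, the sharp fractional Helly theorem \cite{Kal84, Eck85} and its colorful form \cite{BGT21}. The same sweeping argument gives the exact piercing numbers of Hadwiger and Debrunner \cite{HD57}.

Quantitative Helly theorems ask for an intersection that is large, and not only non-empty. B\'ar\'any, Katchalski and Pach showed that if every $2d$ members of a finite family of convex sets in $\rr^d$ intersect in volume at least one, then the whole family intersects in volume at least some $v(d)>0$. They proved the same for the diameter \cite{BKP82}. Nasz\'odi obtained $v(d)=d^{-O(d)}$ \cite{Nas16}, and Brazitikos obtained $v(d)=(Cd)^{-3d/2}$ \cite{Bra17}. The colorful and fractional versions of these results have mostly been proved one at a time, with separate arguments for each way of measuring size.

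Sarkar, Xue and Sober\'on proposed a systematic approach \cite{SXS21}. They certify that a set is large by placing a \textit{witness} inside it, such as an ellipsoid or a zonotope. If the witnesses have a suitable finite-dimensional parametrization and their size is a concave or log-concave function of the parameters, the classical theory can be applied in the parameter space. The Helly numbers are then governed by the dimension of that space. Ellipsoids of a given volume form a space of dimension $d(d+3)/2-1$, and this leads to the following result.

\begin{theoremp}[Sarkar, Xue, Sober\'on \cite{SXS21}]
Let $M$ be a matroid on a finite set $V$ with rank function $\rho$, and let $F_v\subset\rr^d$ be convex for $v\in V$. If the sets indexed by any independent set of at most $2d$ elements intersect in volume at least one, then there is $\tau\subset V$ with $\rho(V\setminus\tau)\le d(d+3)/2-1$ such that $\bigcap_{v\in\tau}F_v$ has volume at least $(Cd)^{-3d/2}$.
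\end{theoremp}

They asked whether the rank can be lowered to $2d-1$. Partition matroids, which correspond to colorful theorems, have received the most attention. Dam\'asdi, F\"oldv\'ari and Nasz\'odi used $3d$ colors \cite{DFN21}. The optimal number $2d$ was reached by B\'ar\'any, Miraftab and Theocharous in the plane \cite{BMT26}, and by Ivanov in every dimension, with volume $d^{-O(d^2)}$ \cite{Iva26}. For the diameter, $2d$ colors suffice by a theorem of Ivanov and Nasz\'odi \cite{IN26}.

In this paper we prove a quantitative version of Wegner's theorem itself. It needs no parametrization and no concavity. Once the witness may be shrunk by a factor of order $d^2$, the dimension of the space of witnesses plays no role.

\begin{definition}
A \textit{witness family} is a non-empty family $\mathcal{W}$ of non-empty compact convex sets in $\rr^d$ that is closed under translations. For $0<t\le1$, a set is \textit{$t$-large} if it contains $tW$ for some $W\in\mathcal{W}$. It is \textit{large} if it is $1$-large.
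\end{definition}

For instance, $\mathcal{W}$ may consist of all compact convex sets whose volume, surface area, $k$-th intrinsic volume, lattice width, or diameter in a given norm is at least one. It may also consist of the congruent copies of one body. Throughout the paper we fix an arbitrary witness family and put
\[
\eps_d=\frac{1}{22\,d(d+1)}.
\]
Families of sets are indexed, so repetitions are allowed. Given sets $F_v$, we write $F_S=\bigcap_{v\in S}F_v$, with $F_\emptyset=\rr^d$. A simplicial complex $X$ on $V$ is a non-empty family of subsets of $V$ that is closed under taking subsets. The vertex set of the star of a face $\sigma$ is
\[
\st(\sigma)=\{v\in V:\sigma\cup\{v\}\in X\}.
\]

\begin{theorem}[Quantitative Wegner theorem]\label{thm-main}
Let $X$ be a simplicial complex on a finite set $V$, and let $F_v\subset\rr^d$ be convex for $v\in V$. Suppose that $F_S$ is large for every face $S$ with at most $2d$ vertices. Then $X$ has a face $\sigma$ with at most $2d-1$ vertices such that $F_{\st(\sigma)}$ is $\eps_d$-large.
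\end{theorem}

When the witnesses are points, this statement with $d$ in place of $2d-1$ is the basic step of Wegner's proof. For the volume and the diameter, $2d-1$ cannot be lowered even if $\eps_d$ is replaced by a smaller constant (Example \ref{ex-cube}).

The complex $X$ is arbitrary, and each application comes from a choice of $X$. The first choice is a matroid.

\begin{theorem}[Matroid Helly for arbitrary witnesses]\label{thm-matroid}
Let $M$ be a matroid on a finite set $V$ with rank function $\rho$, and let $F_v\subset\rr^d$ be convex for $v\in V$. If $F_S$ is large for every independent set $S$ with $|S|\le 2d$, then there is $\tau\subset V$ such that $\rho(V\setminus\tau)\le 2d-1$ and $F_\tau$ is $\eps_d$-large.

In particular, if these sets $F_S$ have volume at least one, then $\tau$ can be chosen with $\rho(V\setminus\tau)\le 2d-1$ and $\vol(F_\tau)\ge(22d(d+1))^{-d}$.
\end{theorem}

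This gives the optimal rank that Sarkar, Xue and Sober\'on asked for. The exponent in the volume is $(2+o(1))d$, where theirs is $(3/2+o(1))d$. For $2d$ color classes, the theorem improves Ivanov's bound $d^{-O(d^2)}$ to $d^{-O(d)}$.

The second choice of $X$ is the support of a polynomial. It yields the bounds of Kalai and Eckhoff, and of Bulavka, Goodarzi and Tancer, with $2d$ in place of $d+1$.

\begin{theorem}[Fractional Helly for arbitrary witnesses]\label{thm-fractional}
Let $0<\alpha\le1$.
\begin{enumerate}
\item Let $\mathcal{F}$ be a family of $n\ge2d$ convex sets in $\rr^d$. If at least $\alpha\binom{n}{2d}$ of its subfamilies of size $2d$ have a large intersection, then some $\bigl(1-(1-\alpha)^{1/(2d)}\bigr)n$ or more of its members have an $\eps_d$-large intersection.
\item Let $\mathcal{F}_1,\ldots,\mathcal{F}_{2d}$ be non-empty finite families of convex sets in $\rr^d$, and let $\beta_1,\ldots,\beta_{2d}\in(0,1]$ satisfy $\prod_i(1-\beta_i)\ge1-\alpha$. If at least an $\alpha$-fraction of the choices of one set from each family have a large intersection, then for some $i$ there are at least $\beta_i|\mathcal{F}_i|$ members of $\mathcal{F}_i$ with an $\eps_d$-large intersection.
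\end{enumerate}
\end{theorem}

For the volume, Frankl, Jung and Tomon obtained a fraction $c(d)\alpha$ from $2d$-tuples, with volume $d^{-O(d)}$. They also showed that $(d+1)$-tuples give a positive fraction, with a much smaller volume \cite{FJT24}. Jung showed that with $2d$-tuples the fraction can be made to tend to one with $\alpha$, with volume $d^{-O(d^2)}$ \cite{Jun23}. The exponent $1/(2d)$ above is the correct rate of this convergence (Example \ref{ex-cube}).

The third choice of $X$ is the complex of all subfamilies with a large intersection. We say that a collection of sets \textit{pierces} $\mathcal{F}$ if every member of $\mathcal{F}$ contains one of them.

\begin{theorem}[$(p,q)$ theorem for arbitrary witnesses]\label{thm-pq}
Let $p\ge q\ge2d$, and let $\mathcal{F}$ be a finite family of at least $p$ large convex sets in $\rr^d$. Suppose that among any $p$ of them there are $q$ with a large intersection.
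\begin{enumerate}
\item If $(2d-2)p<(2d-1)(q-1)$, then $\mathcal{F}$ is pierced by $p-q+1$ sets that are $\eps_d$-large.
\item In general, $\mathcal{F}$ is pierced by $c(p,d)$ sets that are $\eps_d^2/(d+2)$-large, where $c(p,d)$ does not depend on $\mathcal{W}$ or $\mathcal{F}$.
\end{enumerate}
\end{theorem}

The number $p-q+1$ is the exact value in the theorem of Hadwiger and Debrunner. Bounded piercing numbers, as in the second part, were known for particular witness families \cite{RS17, SXS21, FJT24}.

The volumetric theorem of \cite{SXS21} has a topological proof, and one might expect a topological explanation of Theorem \ref{thm-main}. Define the \textit{volume nerve} of a family $\mathcal{F}=(F_v)_{v\in V}$ by
\[
N_t(\mathcal{F})=\{S\subset V:\vol(F_S)\ge t\}.
\]
A complex is \textit{$k$-Leray} if the reduced rational homology of each induced subcomplex vanishes in dimensions $k$ and higher. For every $\delta<d^{-d}$, the argument of \cite{SXS21} places a $\bigl(d(d+3)/2-1\bigr)$-Leray complex between $N_1(\mathcal{F})$ and $N_\delta(\mathcal{F})$. The matroid theorem then follows from the topological colorful Helly theorem of Kalai and Meshulam \cite{KM05}. Our last result shows that this Leray number is optimal.

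\begin{theorem}[The Leray number of the volume]\label{thm-leray}
Let $d\ge2$, $L=d(d+3)/2-1$ and $0<\delta\le1$. There is a finite family $\mathcal{F}$ of ellipsoids in $\rr^d$ such that $\tilde H_{L-1}(Y;\mathbb{Q})\ne0$ for every simplicial complex $Y$ with $N_1(\mathcal{F})\subset Y\subset N_\delta(\mathcal{F})$. In particular, no such $Y$ is $(L-1)$-Leray.
\end{theorem}

A $k$-collapsible complex is $k$-Leray \cite{Weg75}, and $L>2d-1$ for $d\ge2$. Hence Theorem \ref{thm-main} does not come from a $(2d-1)$-collapsible complex that approximates the volume nerve. The combinatorics of the volume is governed by $2d-1$, while its topology is governed by $d(d+3)/2-1$.

The face $\sigma$ in Theorem \ref{thm-main} has two parts.

\begin{itemize}
\item \textbf{At most $d-1$ vertices determine the shape of the witness.} They are chosen by maximizing a determinant over the whole complex. Exchange arguments of this kind were used for quantitative Helly theorems by Ivanov and Nasz\'odi \cite{IN22} and by Almendra-Hern\'andez, Ambrus and Kendall \cite{AHAK22}.
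\item \textbf{At most $d$ vertices determine its position.} They are found by Wegner's sweep, applied to the sets of translations that place the witness inside each $F_v$.
\end{itemize}

Fixing a shape first and a translation afterwards is also the strategy of \cite{DFN21}, and Ivanov's proof \cite{Iva26} splits the colors into a basis of large determinant and a group that balances it. The new point here is to sweep in the direction given by the sum of the first $d-1$ constraints. The vertices that stop the sweep then also certify that the shape is still the right one, so no further vertices are needed.

We prove Theorem \ref{thm-main} in Section \ref{sec-wegner} and derive its consequences in Section \ref{sec-consequences}. Section \ref{sec-topology} contains the proof of Theorem \ref{thm-leray}, and Section \ref{sec-remarks} lists open problems.

\section{A geometric proof of the quantitative Wegner theorem}\label{sec-wegner}

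\subsection{Reduction to polytopes}

The following statement does not mention witness families. One of the intersections serves as the witness.

\begin{proposition}\label{prop-polytopes}
Let $X$ be a simplicial complex on a non-empty finite set $V$ in which every singleton is a face. Let $P_v\subset\rr^d$, $v\in V$, be convex polytopes such that $P_S$ has non-empty interior for each $S\in X$. Then there are non-empty faces $\sigma$ and $S$, with $|\sigma|\le2d-1$, and a point $x$ such that
\[
x+\eps_dP_S\subset P_v\qquad\text{for every }v\in\st(\sigma).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm-main} from Proposition \ref{prop-polytopes}]
Delete the faces with more than $2d$ vertices. This does not change $\st(\sigma)$ when $|\sigma|\le2d-1$. Discard the elements of $V$ that lie in no face. If none remains, take $\sigma=\emptyset$.

For each non-empty face $S$ choose $W_S\in\mathcal{W}$ with $W_S\subset F_S$. The convex hull $K_v$ of the sets $W_S$ with $v\in S$ is a compact subset of $F_v$. Choose a decreasing sequence of polytopes $P_v^{m}$ that contain $K_v$ in their interiors and whose intersection is $K_v$. Apply the proposition for each $m$, and pass to a subsequence along which $\sigma$ and $S$ are constant. We obtain points $x_m$ with $x_m+\eps_dW_S\subset P^m_v$ for all $v\in\st(\sigma)$. These points are bounded, and any limit point $x$ satisfies $x+\eps_dW_S\subset K_v\subset F_v$ for all $v\in\st(\sigma)$.
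\end{proof}

For $d=1$ the proposition is immediate. Let $\sigma=\{u\}$, where $P_u$ has the rightmost left endpoint. The intervals $P_u\cap P_v$ with $v\in\st(\sigma)$ share their left endpoint, so the shortest of them is contained in all the others. For the rest of this section we assume $d\ge2$, and we write
\[
\gamma=\frac1{2d},\qquad \kappa=1+2\gamma,\qquad \eps=\eps_d=\frac{\gamma}{11(d+1)}.
\]
Note that $4\kappa^d<4e<11$.

\subsection{Choosing the witness}

An affine function on $\rr^d$ is \textit{valid} for $v\in V$ if it is non-negative on $P_v$. For an affine function $f$ and a compact set $K$, let $w(f,K)=\max_Kf-\min_Kf$. This number does not change when $K$ is translated. We denote the last coordinate function by $x_d$, and its gradient by $e_d$.

A \textit{frame} consists of a face $T$, vertices $v_1,\ldots,v_{d-1}\in T$, not necessarily distinct, and affine functions $y_1,\ldots,y_{d-1}$ such that $y_i$ is valid for $v_i$ and
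\[
y_1+\cdots+y_{d-1}\le1\quad\text{on }P_T.
\]
Its \textit{value} is $|\det(\nabla y_1,\ldots,\nabla y_{d-1},e_d)|$. There are frames of positive value: take $T=\{v\}$ and $y_i=\eta(x_i+C)$, with $C$ large and then $\eta>0$ small. In any frame we have $0\le y_i\le1$ on $P_T$, and $P_T$ has non-empty interior. Hence the frames form a compact set.

Fix a frame of maximum value. From now on $v_i$ and $y_i$ refer to this frame, $T_0$ is its face, and
\[
I=\{v_1,\ldots,v_{d-1}\},\qquad g=y_1+\cdots+y_{d-1}.
\]

\begin{definition}
A face $T$ is \textit{narrow} if $I\subset T$ and $g\le1+\gamma$ on $P_T$.
\end{definition}

The face $T_0$ is narrow, and so is every face that contains a narrow face. If $T$ is narrow, then $P_T$ lies in the set $\{y_1\ge0,\ldots,y_{d-1}\ge0,\ g\le1+\gamma\}$, which is an infinite prism over a simplex. We take as our witness the shortest of these polytopes. That is, let $S$ be a narrow face for which $w(x_d,P_S)$ is minimal, and let $Q$ be a translate of $P_S$ that contains the origin.

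\begin{lemma}\label{lem-width}
Let $T$ be a narrow face and let $z$ be valid for a vertex of $T$. If $g+z\le\kappa$ on $P_T$, then $w(z,Q)<11$.
\end{lemma}

\begin{proof}
Since the fixed frame has positive value, we can write
\[
z=u+bx_d+c,\qquad u=a_1y_1+\cdots+a_{d-1}y_{d-1},
\]
with real coefficients $a_i,b,c$. Replace one function $y_i$ by $z$, and divide all $d-1$ functions by $\kappa$. On $P_T$ their sum is $(g-y_i+z)/\kappa\le1$, so they form a frame with face $T$. Its value is $|a_i|\kappa^{-(d-1)}$ times the maximum value. Therefore $|a_i|\le\kappa^{d-1}$ for each $i$.

The functions $y_i$ are non-negative on both $P_S$ and $P_T$, and $z$ is non-negative on $P_T$. It follows that
\begin{align*}
|u|&\le\kappa^{d-1}g\le\kappa^d&&\text{on }P_S,\\
|bx_d+c|=|z-u|&\le\kappa^{d-1}(z+g)\le\kappa^d&&\text{on }P_T.
\end{align*}
By the choice of $S$,
\[
w(z,P_S)\le w(u,P_S)+|b|\,w(x_d,P_S)\le w(u,P_S)+|b|\,w(x_d,P_T)\le4\kappa^d<11.\qedhere
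\]
\end{proof}

\subsection{Translates of the witness}

Consider the sets
\[
P'_v=\{x\in\rr^d:x+\eps Q\subset P_v\}.
\]
We have $P'_v\subset P_v$, since $0\in Q$. For an affine function $f$ put $h(f)=f(0)-\min_Qf$. Then $0\le h(f)\le w(f,Q)$, and $h(\lambda f)=\lambda h(f)$ for $\lambda\ge0$. If $P_v$ is defined by finitely many inequalities $f\ge0$, then $P'_v$ is defined by the corresponding inequalities $f-\eps h(f)\ge0$.

The next lemma says that the shrunken witness fits in every narrow face, and that narrowness of a subface can be recognized from the sets $P'_v$.

\begin{lemma}\label{lem-erosion}
Let $T$ be a narrow face.
\begin{enumerate}
\item The set $P'_T$ is not empty.
\item If $I\subset R\subset T$ and $g\le1$ on $P'_R$, then $R$ is narrow.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $P'_T$ is empty. By Helly's theorem and the Farkas lemma, there are functions $z_1,\ldots,z_m$ with $m\le d+1$, each valid for a vertex of $T$, such that $\sum_j(z_j-\eps h(z_j))$ is a negative constant. Thus $\sum_jz_j$ is a constant smaller than $H=\eps\sum_jh(z_j)$. Evaluating at a point of $P_T$ shows that $H>0$, so we can rescale the functions to have $H=\gamma$. On $P_T$ we now have $0\le z_j\le\gamma$, and hence $g+z_j\le\kappa$. Lemma \ref{lem-width} gives $H<11(d+1)\eps=\gamma$, a contradiction. This proves (1).

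For (2), the polytope $P'_R$ contains $P'_T$, so it is not empty. By linear programming duality, there are functions $z_1,\ldots,z_m$ with $m\le d$, each valid for a vertex of $R$, such that $g+\sum_j(z_j-\eps h(z_j))$ is constant and equal to the maximum of $g$ on $P'_R$. Writing again $H=\eps\sum_jh(z_j)$, we obtain
\begin{equation}\label{eq-dual}
g+z_1+\cdots+z_m\le1+H\quad\text{on }\rr^d.
\end{equation}
If $H\le\gamma$, then $g\le1+\gamma$ on $P_R$, as required.

Suppose that $H>\gamma$, and let $\theta=\gamma/H$. We take a convex combination of \eqref{eq-dual} and the inequality $g\le1+\gamma$, which holds on $P_T$. This gives
\[
g+\theta(z_1+\cdots+z_m)\le(1-\theta)(1+\gamma)+\theta(1+H)\le\kappa\quad\text{on }P_T.
\]
All the $z_j$ are non-negative on $P_T$, so Lemma \ref{lem-width} applies to each $\theta z_j$. It gives $\gamma=\eps\sum_jh(\theta z_j)\le11d\eps<\gamma$, a contradiction.
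\end{proof}

\subsection{The sweep}

\begin{proof}[Proof of Proposition \ref{prop-polytopes}]
Order the points of $\rr^d$ lexicographically by $(g,x_1,\ldots,x_d)$, and denote this total order by $\prec$. For a narrow face $T$, the set $P'_T$ is compact, and it is non-empty by Lemma \ref{lem-erosion}(1). Let $p(T)$ be its largest point. Choose a narrow face $T$ for which $p=p(T)$ is smallest. Since $p(T_0)\in P_{T_0}$, we have
\[
g(p)\le g(p(T_0))\le1.
\]

The convex set $\{x:x\succ p\}$ does not meet $P'_T$, while all the sets $P'_v$ with $v\in T$ contain $p$. By Helly's theorem, there is $B\subset T$ with $|B|\le d$ such that $P'_B$ does not meet $\{x:x\succ p\}$. Put
\[
\sigma=I\cup B.
\]
This is a non-empty subset of $T$ with at most $2d-1$ elements, and $p$ is the largest point of $P'_\sigma$. In particular $g\le1$ on $P'_\sigma$. By Lemma \ref{lem-erosion}(2), the face $\sigma$ is narrow.

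Let $v\in\st(\sigma)$. The face $\sigma\cup\{v\}$ is narrow too. We have $p(\sigma\cup\{v\})\preceq p$ because $P'_{\sigma\cup\{v\}}\subset P'_\sigma$, and $p(\sigma\cup\{v\})\succeq p$ by the choice of $T$. Hence $p\in P'_v$, which means that $p+\eps Q\subset P_v$. Since $Q$ is a translate of $P_S$, the proof is complete.
\end{proof}

\section{Helly results with a combinatorial proof}\label{sec-consequences}

\subsection{Matroids and colors}

\begin{proof}[Proof of Theorem \ref{thm-matroid}]
Apply Theorem \ref{thm-main} to the complex of independent sets, and let $\tau=\st(\sigma)$. If $v\notin\tau$, then $\sigma\cup\{v\}$ is dependent, so $v$ is in the span of $\sigma$. Hence $\rho(V\setminus\tau)\le|\sigma|\le2d-1$.

For the volume, replace each set by its closure, which changes the volume of no intersection. A closed convex set of volume at least one contains a compact one. We can therefore take for $\mathcal{W}$ the convex bodies of volume at least one, and then an $\eps_d$-large convex set has volume at least $\eps_d^{\,d}$.
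\end{proof}

\begin{corollary}[Colorful Helly for homogeneous functions]
Let $\varphi$ be a real function on non-empty compact convex sets in $\rr^d$ that is monotone under inclusion, translation-invariant, and positively homogeneous of degree $k>0$. Put $\varphi(\emptyset)=0$. Let $\mathcal{F}_1,\ldots,\mathcal{F}_{2d}$ be non-empty finite families of compact convex sets such that $\varphi(F_1\cap\cdots\cap F_{2d})\ge1$ whenever $F_i\in\mathcal{F}_i$ for all $i$. Then $\varphi(\bigcap\mathcal{F}_i)\ge\eps_d^{\,k}$ for some $i$.
\end{corollary}

\begin{proof}
Use $\mathcal{W}=\{W:\varphi(W)\ge1\}$ and the partition matroid whose classes are the $\mathcal{F}_i$. A set $\tau$ whose complement has rank at most $2d-1$ contains a whole class.
\end{proof}

\subsection{Fractional Helly theorems}

The classical proofs of the sharp fractional Helly theorem use that each collapse removes the faces of an interval in the current complex. Theorem \ref{thm-main} does not provide this, since $\st(\sigma)$ need not be a face of $X$. We use a polynomial argument instead. It is adapted from the one that Balister, Bollob\'as, Lee and Narayanan gave for line percolation \cite{BBLN18}. Call a subfamily \textit{bad} if its intersection is not large.

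\begin{proof}[Proof of Theorem \ref{thm-fractional}]
\textbf{Several families.} Let $n_i=|\mathcal{F}_i|$ and $m_i=\lceil\beta_in_i\rceil$. Label the members of $\mathcal{F}_i$ by $1,\ldots,n_i$, so that the colorful choices become the points of a grid in $\rr^{2d}$. The real polynomials of degree at most $n_i-m_i$ in the $i$-th variable, for each $i$, form a space of dimension
\[
\prod_i(n_i-m_i+1)>\prod_i(1-\beta_i)n_i\ge(1-\alpha)\prod_in_i.
\]
Thus a non-zero polynomial $f$ in this space vanishes at all the bad choices. Its degree in the $i$-th variable is less than $n_i$, so it does not vanish on the whole grid.

Let $X$ consist of the colorful choices at which $f\ne0$ and their subsets. Let $\sigma$ be the face given by Theorem \ref{thm-main}. It misses some color $i$, and it is contained in a choice $t$ with $f(t)\ne0$. Fix all coordinates of $t$ except the $i$-th. The resulting polynomial in one variable is non-zero, so it has at most $n_i-m_i$ roots. Hence at least $m_i$ members of $\mathcal{F}_i$ belong to $\st(\sigma)$.

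\textbf{One family.} Let $\beta=1-(1-\alpha)^{1/(2d)}$ and $m=\lceil\beta n\rceil$. If $m\le2d$, any $2d$ sets with a large intersection will do, so assume $m>2d$. Label the sets by $1,\ldots,n$. The symmetric polynomials in $2d$ variables of degree at most $n-m$ in each variable form a space of dimension
\[
\binom{n-m+2d}{2d}\ge\frac{(n-m+1)^{2d}}{(2d)!}>(1-\beta)^{2d}\frac{n^{2d}}{(2d)!}\ge(1-\alpha)\binom n{2d}.
\]
Choose a non-zero $f$ in this space that vanishes on all the bad subfamilies of size $2d$. The product $f\cdot\prod_{i<j}(t_i-t_j)$ has degree at most $n-m+2d-1<n$ in each variable, so it does not vanish on all of $\{1,\ldots,n\}^{2d}$. Therefore $f\ne0$ on some subfamily of size $2d$.

Let $X$ consist of these subfamilies and their subsets, and take $\sigma$ from Theorem \ref{thm-main}. Extend it to a face $\sigma'$ with exactly $2d-1$ vertices. The polynomial $f(\sigma',\cdot)$ is non-zero and has at most $n-m$ roots. Every label outside $\st(\sigma')$ is a root, so $|\st(\sigma)|\ge|\st(\sigma')|\ge m$.
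\end{proof}

The standard example for the Helly number $2d$ shows in what sense the results so far are optimal.

\begin{example}[Facets of a cube]\label{ex-cube}
Let $H_1,\ldots,H_{2d}$ be the facet halfspaces of an arbitrarily small cube. Any $2d-1$ of them intersect in a set of infinite volume and diameter. For either of these two measures of size, we obtain the following.
\begin{itemize}
\item If $X$ consists of the proper subsets of $\{H_1,\ldots,H_{2d}\}$, the star of a face with at most $2d-2$ vertices contains every $H_i$. So $2d-1$ is optimal in Theorem \ref{thm-main}.
\item The partition matroid with $2d-1$ classes, each a copy of $\{H_1,\ldots,H_{2d}\}$, shows that $2d-1$ is optimal in Theorem \ref{thm-matroid}.
\item Take $s$ copies of each $H_i$ and $n-2ds$ copies of $\rr^d$. The fraction of bad $2d$-tuples is $1-\alpha=s^{2d}/\binom n{2d}\le(2ds/n)^{2d}$. To obtain an intersection other than the cube one must omit $s\ge\frac1{2d}(1-\alpha)^{1/(2d)}n$ sets. So the exponent in Theorem \ref{thm-fractional}(1) is optimal as $\alpha\to1$.
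\end{itemize}
\end{example}

\subsection{Piercing by witnesses}

The first part of Theorem \ref{thm-pq} follows the induction of Hadwiger and Debrunner \cite{HD57}. The hypothesis of each step concerns large sets, not $\eps_d$-large sets, so the loss does not accumulate.

\begin{proof}[Proof of Theorem \ref{thm-pq}(1)]
Put $k=2d-1$ and $t=p-q$. The condition on $p$ and $q$ is equivalent to $q\ge(k-1)t+k+1$. We use induction on $t$. Apply Theorem \ref{thm-main} to the complex of subfamilies with a large intersection. One $\eps_d$-large set pierces $\st(\sigma)$, so it remains to pierce $\mathcal{F}'=\mathcal{F}\setminus\st(\sigma)$ with $t$ sets. If $t=0$, every $2d$ sets have a large intersection and $\mathcal{F}'$ is empty. Let $t\ge1$. We will use that a face containing $\sigma$ is disjoint from $\mathcal{F}'$.

Suppose first that $|\mathcal{F}'|\ge p-k$. Take any $p-k$ members of $\mathcal{F}'$, and add $k$ further members of $\mathcal{F}$ that include $\sigma$. Some $q$ of these $p$ sets form a face. If this face contained $\sigma$, it would consist of added sets only, which is impossible because $q>k$. Hence it uses at most $k-1$ of the added sets. So among any $p-k$ members of $\mathcal{F}'$ there are $q-k+1$ with a large intersection. The difference of these two numbers is $t-1$, and $q-k+1\ge(k-1)(t-1)+k+1$. By induction, $t$ sets pierce $\mathcal{F}'$.

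Suppose now that $|\mathcal{F}'|<p-k$. Take $p$ members of $\mathcal{F}$ that include $\mathcal{F}'$ and $\sigma$, and a face that omits only $t$ of them. If the face contains $\sigma$, then $|\mathcal{F}'|\le t$ and we pierce each member of $\mathcal{F}'$ separately. Otherwise it omits at most $t-1$ members of $\mathcal{F}'$. We pierce these separately, and use one more set for the face.
\end{proof}

For the second part we follow the scheme of Alon and Kleitman \cite{AK92}, with the greedy construction of weak nets from \cite{ABFK92}. This requires a selection lemma for arbitrary witnesses. By the hull of several sets we mean the convex hull of their union.

\begin{lemma}\label{lem-selection}
Let $s=(d+1)^2$ and $c=(2d(d+1))^{-s}$. Let $\mathcal{A}$ be a non-empty finite family of $t$-large sets. There is a $t\eps_d/(d+2)$-large set that is contained in the hull of at least $c|\mathcal{A}|^s$ of the sequences in $\mathcal{A}^s$.
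\end{lemma}

\begin{proof}
Let $n=|\mathcal{A}|$. Any $2d$ subfamilies with more than $(1-\frac1{2d})n$ members share a member. Apply Theorem \ref{thm-main} to the hulls of all these subfamilies, with the full simplex as $X$ and with the witness family $t\mathcal{W}$. We get a $t\eps_d$-large compact convex set $K$ that lies in all of the hulls. Let $\Delta\subset K$ be a simplex of maximum volume in the affine hull of $K$. The barycentric coordinates of the points of $K$ with respect to $\Delta$ are at least $-1$, so $\Delta$ contains a translate of $K/(d+2)$.

Let $x$ be a vertex of $\Delta$. By Carath\'eodory's theorem, we can keep removing from $\mathcal{A}$ groups of at most $d+1$ members whose hull contains $x$, as long as fewer than $n/(2d)$ members have been removed. This produces $m\ge n/(2d(d+1))$ disjoint groups. By the colorful Carath\'eodory theorem \cite{Bar82}, each of the $m^{d+1}$ sequences of $d+1$ groups has a sequence of representatives whose hull contains $x$. Different sequences of groups give different sequences in $\mathcal{A}^{d+1}$. Split the $s$ positions into $d+1$ blocks of length $d+1$, and assign a different block to each vertex of $\Delta$. We obtain at least $m^s\ge cn^s$ sequences whose hull contains $\Delta$.
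\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-pq}(2)]
Let $p'=(p-1)(2d-1)+1$, and consider any family of at least $p'$ copies of members of $\mathcal{F}$. Among any $p'$ of them there are $2d$ copies of one member or $p$ different members. In both cases some $2d$ of them have a large intersection. By averaging, Theorem \ref{thm-fractional}(1) applies with $\alpha=1/\binom{p'}{2d}$. It gives a fraction $\beta=\beta(p,d)>0$ of the copies with an $\eps_d$-large intersection.

Thus, for every rational probability distribution on $\mathcal{F}$, and by continuity for every distribution, one of the finitely many $\eps_d$-large intersections of subfamilies lies in members of total weight at least $\beta$. By the minimax theorem, which has rational solutions for a $0$--$1$ matrix, there is a finite family $\mathcal{A}$ of $\eps_d$-large sets, with repetitions, such that each $F\in\mathcal{F}$ contains at least $\beta|\mathcal{A}|$ of them.

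We build the piercing collection greedily. If some $F\in\mathcal{F}$ is not yet pierced, apply Lemma \ref{lem-selection} to the members of $\mathcal{A}$ contained in $F$, and add the resulting set. It lies in the hulls of at least $c\beta^s|\mathcal{A}|^s$ sequences of these members. These hulls are subsets of $F$, so none of them was pierced before. The process therefore stops after at most $1/(c\beta^s)$ steps.
\end{proof}

\section{The limits of a topological proof}\label{sec-topology}

To prove Theorem \ref{thm-leray}, we cover a very large sphere in the space of ellipsoids by small neighborhoods. Ellipsoids that overlap in volume $\delta$ are at bounded distance from each other. Lowering the volume threshold to $\delta$ therefore thickens the sphere without filling it.

\subsection{Averages of ellipsoids}

Let $B$ be the ball of volume one centered at the origin. Each ellipsoid of volume one can be written uniquely as $a+A^{1/2}B$, where $a\in\rr^d$ and $A$ is symmetric and positive definite with $\det A=1$. Let $\mathcal{E}$ be the space of these pairs $(a,A)$. The map $(a,A)\mapsto(a,\log A)$ identifies $\mathcal{E}$ with $\rr^L$, where $L=d(d+3)/2-1$, and sends $B$ to the origin.

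The group $G$ of volume-preserving affine maps acts transitively on $\mathcal{E}$. The map $x\mapsto Tx+b$ sends $(a,A)$ to $(Ta+b,TAT^{\top})$. Define the \textit{average} of ellipsoids $(a_i,A_i)$ with weights $t_i\ge0$, $\sum_i t_i=1$, as
\[
\Bigl(\sum_it_ia_i,\ (\det C)^{-1/d}C\Bigr),\qquad\text{where }C=\sum_it_iA_i.
\]
A similar normalized average, of the matrices $A_i^{1/2}$, is used in \cite{SXS21}. We average the $A_i$ so that the operation commutes with the action of $G$.

Fix $0<\delta\le1$. For $E\in\mathcal{E}$, let $\hat E$ be its dilate by the factor $2$ about its center. We say that $E$ and $E'$ are \textit{close} if $\vol(\hat E\cap\hat E')\ge\delta$. This relation is reflexive and invariant under $G$.

\begin{lemma}\label{lem-compact}
There is a compact set $\mathcal{C}\subset\mathcal{E}$ with the following property. If $B$ is an average of finitely many ellipsoids that are all close to $E$, then $E\in\mathcal{C}$.
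\end{lemma}

\begin{proof}
Suppose that $E'$ is close to $B$. Any slab that contains $\hat E'$ meets $2B$ in volume at least $\delta$, so the shortest axis of $E'$ is bounded below in terms of $d$ and $\delta$. Since $E'$ has volume one, its longest axis is bounded above. Its center is bounded as well, because $\hat E'$ meets $2B$. Hence the ellipsoids close to $B$ lie in a compact set $\mathcal{C}_1\subset\mathcal{E}$.

The set $\mathcal{C}_2$ of averages of members of $\mathcal{C}_1$ is compact, since it is a continuous image of the convex hull of a compact set of pairs $(a,A)$. The set $G_2=\{\phi\in G:\phi(B)\in\mathcal{C}_2\}$ consists of the maps $x\mapsto Tx+b$ with $(b,TT^\top)\in\mathcal{C}_2$, so it is compact too. Let $\mathcal{C}=\{\phi^{-1}(B):\phi\in G_2\}$.

Given $E$ as in the statement, choose $\phi\in G$ with $\phi(E)=B$. Then $\phi(B)$ is an average of ellipsoids close to $B$. Thus $\phi\in G_2$ and $E\in\mathcal{C}$.
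\end{proof}

\subsection{A sphere in the volume nerve}

\begin{proof}[Proof of Theorem \ref{thm-leray}]
Let $\Sigma$ be a sphere in $\mathcal{E}\cong\rr^L$, centered at $B$ and large enough to be disjoint from $\mathcal{C}$. For $E\in\Sigma$, the ellipsoids contained in the interior of $\hat E$ form an open neighborhood $U_E$ of $E$. Choose $E_1,\ldots,E_m\in\Sigma$ so that the sets $U_{E_i}$ cover $\Sigma$, and let
\[
\mathcal{F}=(\hat E_1,\ldots,\hat E_m).
\]
Let $Y$ be a complex between $N_1(\mathcal{F})$ and $N_\delta(\mathcal{F})$, and let $|Y|$ be its geometric realization. We define maps
\[
\Sigma\xrightarrow{\ \psi\ }|Y|\xrightarrow{\ \mu\ }\mathcal{E}\setminus\{B\}.
\]

Let $\psi=(\psi_1,\ldots,\psi_m)$ be a partition of unity on $\Sigma$ subordinate to the cover. If $\psi_i(E)>0$, then $E\subset\hat E_i$. So the support of $\psi(E)$ is a face of $N_1(\mathcal{F})$, and $\psi$ maps $\Sigma$ to $|Y|$.

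Let $\mu$ send the point with barycentric coordinates $(t_1,\ldots,t_m)$ to the average of the $E_i$ with these weights. Fix $j$ with $t_j>0$. The support of the point is a face of $N_\delta(\mathcal{F})$, so every $E_i$ with $t_i>0$ is close to $E_j$. Since $E_j\notin\mathcal{C}$, Lemma \ref{lem-compact} shows that the average is not $B$.

For $E\in\Sigma$ and $0\le r\le1$, take the average of $E$ with weight $1-r$ and of the $E_i$ with weights $r\psi_i(E)$. Each ellipsoid of positive weight is close to $E$, because $\hat E\cap\hat E_i\supset E$ when $\psi_i(E)>0$. By Lemma \ref{lem-compact} again, this average is never $B$. We have constructed a homotopy in $\mathcal{E}\setminus\{B\}$ from the inclusion of $\Sigma$ to $\mu\circ\psi$. The inclusion induces an isomorphism on $\tilde H_{L-1}(\Sigma;\mathbb{Q})\cong\mathbb{Q}$, and this isomorphism factors through $\tilde H_{L-1}(Y;\mathbb{Q})$.
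\end{proof}

It follows that no other choice of witnesses improves on ellipsoids in the nerve argument of \cite{SXS21}.

\begin{corollary}[Ellipsoids form a smallest witness space]
Let $d\ge2$ and $0<\delta\le1$. Let $(W_u)_{u\in U}$ be convex bodies in $\rr^d$ of volume at least $\delta$, indexed by an open set $U\subset\rr^l$. Suppose that for every convex body $K$ the set $U(K)=\{u:W_u\subset\operatorname{int}K\}$ is open, is empty or contractible, and is non-empty if $\vol(K)\ge1$. Then $l\ge d(d+3)/2-1$.
\end{corollary}

\begin{proof}
Take $\mathcal{F}$ from Theorem \ref{thm-leray}, and let $Y$ be the nerve of the sets $U(F)$, $F\in\mathcal{F}$. The intersection of the sets $U(F_v)$ with $v\in S$ is $U(F_S)$. Hence $N_1(\mathcal{F})\subset Y\subset N_\delta(\mathcal{F})$, and by the nerve lemma $Y$ is homotopy equivalent to an open subset of $\rr^l$. Such a set has no reduced homology in dimensions $l$ and higher, so $l>L-1$.
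\end{proof}

\section{Final remarks and open problems}\label{sec-remarks}

\subsection{The shrinking factor}

We have not determined the optimal value of $\eps_d$. Theorem \ref{thm-main} contains the Helly theorem for the volume with $2d$ sets, where a loss of $(cd)^{d/2}$ is unavoidable \cite{Nas16}. The optimal value therefore lies between the orders $d^{-2}$ and $d^{-1/2}$. Our proof loses one factor of $d$ to keep $\kappa^d$ bounded. It loses another by estimating the functions $z_j$ one at a time in Lemma \ref{lem-erosion}.

\begin{problem}
Does Theorem \ref{thm-main} hold with $\eps_d=c/d$? For the volume, can one guarantee $\vol(F_{\st(\sigma)})\ge(Cd)^{-d/2}$ with $|\sigma|\le2d-1$?
\end{problem}

\subsection{Other witness families}

For a given witness family, one can ask for the smallest bound on $|\sigma|$ for which Theorem \ref{thm-main} holds with some fixed shrinking factor. It is always at most $2d-1$. It equals $2d-1$ for the volume and the diameter, and it is at most $d$ for the translates of a single set. It would be interesting to read this number off the ways in which the witnesses can degenerate.

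The same can be asked of the Leray number. Our proof of Theorem \ref{thm-leray} depends on affine invariance, so it does not apply to the diameter.

\begin{problem}
Define the diameter nerves as the volume nerves were defined. What is the smallest $k$ such that, for some $\delta=\delta(d)>0$, there is always a $k$-Leray complex between the diameter nerves with thresholds $1$ and $\delta$?
\end{problem}

\end{document}
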